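# Three-Term HS and Limited Memory BFGS Methods with the Armijo Line Search Can Fail on Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

Cheng and Zhang (2009) proved that the three-term Hestenes–Stiefel (TTHS) method with the standard Armijo line search converges for uniformly convex functions. The same is known for the limited memory BFGS (L-BFGS) method. We show that neither result extends to convex functions. For every choice of the Armijo parameters, we construct a coercive, strictly convex $C^\infty$ function of two variables, and a starting point, for which the TTHS iterates converge to a nonstationary point. The Hessian is positive definite at every other point. We do the same for L-BFGS with the usual scaling and any memory $m\ge2$; for $m=1$ we obtain failure on a convex function. We also classify a two-parameter family of descent methods that contains the TTHS, Hager–Zhang, Dai–Kou and memoryless BFGS directions. A member converges for all smooth convex functions with bounded level sets, and all Armijo parameters, if and only if it has no third term and its descent parameter is at least $1/2$.

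## 1. Introduction

We study low-storage line search methods for the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

where $f$ is smooth and convex. Their iterates are

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0 . \tag{1.2}$$

We write $g=\nabla f$, $g_k=g(x_k)$, $s_k=\alpha_kd_k$ and $y_k=g_{k+1}-g_k$. Given $\bar\alpha>0$ and $\rho,\delta\in(0,1)$, the Armijo line search takes for $\alpha_k$ the largest of the numbers $\bar\alpha\rho^j$, $j\ge0$, that satisfies

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k . \tag{1.3}$$

The Wolfe line search combines (1.3) with a curvature condition, which requires gradients at the trial points.

We are mainly concerned with two methods. The TTHS method [1] adds a third term to the direction of Hestenes and Stiefel [2]:

$$d_{k+1}=-g_{k+1}+\beta^{\rm HS}_{k+1}d_k-\frac{g_{k+1}^Td_k}{d_k^Ty_k}\,y_k,\qquad \beta^{\rm HS}_{k+1}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}. \tag{1.4}$$

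The L-BFGS method with memory $m$ and the usual scaling [3] takes $d_{k+1}=-H_{k+1}g_{k+1}$. The matrix $H_{k+1}$ is obtained from $\gamma_kI$, where $\gamma_k=s_k^Ty_k/\|y_k\|^2$, by the updates

$$H\mapsto V_j^THV_j+\frac{s_js_j^T}{s_j^Ty_j},\qquad V_j=I-\frac{y_js_j^T}{s_j^Ty_j},\qquad j=\max\{0,k-m+1\},\dots,k. \tag{1.5}$$

Cheng and Zhang [4] proved that the TTHS method with the Armijo line search converges for uniformly convex functions. For other functions they truncated the direction and used the strong Wolfe line search. The theory of quasi-Newton methods is divided in a similar way. Powell [5] proved convergence of BFGS for convex functions with the Wolfe line search, while the backtracking result of Byrd and Nocedal [6] assumes uniform convexity. L-BFGS converges for uniformly convex functions with the Wolfe line search [3] and with backtracking [7].

It is natural to expect that convexity is enough. It gives $s_k^Ty_k>0$ whenever $y_k\ne0$, which is the usual reason for imposing a curvature condition. Moreover, the known failures of HS and BFGS type methods involve functions that are nonconvex [8–10] or nonsmooth [11, 12]. The recent uniformly convex counterexample [13] concerns the DFP method. To our knowledge, no smooth convex counterexample was known for TTHS or L-BFGS.

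In this paper we show that convexity is not enough. For all Armijo parameters, the TTHS method and L-BFGS with any $m\ge2$ can converge to a nonstationary point of a coercive $C^\infty$ function whose Hessian is positive definite at every other point. Thus the convergence theorems break down when positive definiteness is lost at a single point. The reason is that a rejected trial step may detect curvature only beyond $x_{k+1}$, where $y_k$ does not measure it. The vector $y_k$ can then be arbitrarily small and still turn the next direction.

We also determine which members of a family of descent HS methods are safe for all Armijo parameters. The Hager–Zhang [14] and Dai–Kou [15] directions are safe, and no member with a third term is. As in [8, 9], our counterexamples prescribe the iterates and gradients first and interpolate afterwards. Bolte and Pauwels [16] used smooth convex interpolation, of a different kind, to obtain counterexamples for other methods.

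Section 2 introduces the family and proves convergence of its safe members. Section 3 contains the counterexamples, which are the main results, and the classification.

## 2. Global Convergence Analysis

For real parameters $a$ and $b$, consider the directions

$$d_{k+1}=-g_{k+1}+\Big(\beta^{\rm HS}_{k+1}-a\,\frac{\|y_k\|^2\,g_{k+1}^Td_k}{(d_k^Ty_k)^2}\Big)d_k+b\,\frac{g_{k+1}^Td_k}{d_k^Ty_k}\,y_k , \tag{2.1}$$

with $d_{k+1}=-g_{k+1}$ if $d_k^Ty_k=0$. The family contains the following methods.

(i) The choice $(a,b)=(0,-1)$ is the TTHS method.

(ii) The choices $(2,0)$ and $(1,0)$ are the untruncated directions of [14] and [15].

(iii) The choice $(2,1)$ is the scaled memoryless BFGS direction. Multiplied by $\gamma_k$, it is the L-BFGS direction with $m=1$.

We always assume that

$$4a>(1+b)^2\qquad\text{or}\qquad(a,b)=(0,-1). \tag{2.2}$$

With $w=(g_{k+1}^Td_k/d_k^Ty_k)y_k$, we then have, for some $c_0>0$,

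$$-g_{k+1}^Td_{k+1}=\|g_{k+1}\|^2-(1+b)g_{k+1}^Tw+a\|w\|^2\ge c_0\|g_{k+1}\|^2 . \tag{2.3}$$

We suppose that $g_k\neq0$ for all $k$, and put

$$\Delta_k=-g_k^Ts_k,\qquad \eta_k=-g_k^Td_k/\|d_k\| .$$

*Assumption 2.1.* The function $f$ is convex and differentiable on $\mathbb R^n$. The set $\Omega=\{x: f(x)\le f(x_0)\}$ is bounded, and $g$ is Lipschitz continuous on a neighborhood of $\Omega$.

The first lemma collects standard estimates.

**Lemma 2.2.** *Let Assumption 2.1 hold, let $-g_k^Td_k\ge c_0\|g_k\|^2$ for all $k$, and let $\alpha_k$ be the Armijo step. There are constants $L,c_1>0$ such that*

$$\sum_k\Delta_k<\infty,\qquad \Delta_k\ge c_1\eta_k^2,\qquad \|y_k\|^2\le Ls_k^Ty_k,\qquad \|y_k\|^2\le2L\Delta_k . \tag{2.4}$$

*Proof.* Choose $r,L>0$ such that $g$ is $L$-Lipschitz within distance $r$ of $\Omega$, and $\|g(x')-g(x)\|\le Lr$ for $x,x'\in\Omega$. The convex function $f(\cdot)-g(x)^T(\cdot)$ is minimized at $x$. A gradient step for this function from $x'$, with step size $1/L$, shows that

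$$f(x')-f(x)-g(x)^T(x'-x)\ge\|g(x')-g(x)\|^2/(2L).$$

Applying this to $x_k,x_{k+1}$ in both orders gives the last two estimates. The first follows by summing (1.3).

By convexity, the steps satisfying (1.3) form an interval $[0,\alpha^*]$, and they lead to points of $\Omega$. Equality holds at $\alpha^*$, so $\alpha^*\ge2(1-\delta)|g_k^Td_k|/(L\|d_k\|^2)$. Since $\alpha_k\ge\min\{\bar\alpha,\rho\alpha^*\}$, the second estimate holds with $c_1=\min\{\bar\alpha c_0,\,2\rho(1-\delta)/L\}$. □

The next lemma limits how quickly a two-term direction can become orthogonal to the gradient.

**Lemma 2.3.** *Let Assumption 2.1 hold. For the method (2.1) with $b=0$, $a\ge1/2$ and the Armijo line search,*

$$\eta_k\le\eta_{k+1}\Big(1+\frac{L(2a+4)^2\Delta_k}{\|g_{k+1}\|^2}\Big). \tag{2.5}$$

*Proof.* If $d_k^Ty_k=0$, then $y_k=0$ by (2.4), and $\eta_{k+1}=\|g_k\|\ge\eta_k$. Otherwise put

$$u=d_k/\|d_k\|,\qquad G=\|g_{k+1}\|,\qquad p=-g_{k+1}^Tu,\qquad c=u^Ty_k/\|y_k\|\in(0,1].$$

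Then $d_{k+1}=-g_{k+1}+\lambda u$, where $\lambda=g_{k+1}^Ty_k/(c\|y_k\|)+ap/c^2$. Hence $\lambda p\ge-G^2/(4a)\ge-G^2/2$, and $-g_{k+1}^Td_{k+1}\ge G^2/2$. The identity

$$(g_{k+1}^Td_{k+1})^2-p^2\|d_{k+1}\|^2=(G^2-p^2)(G^2+2\lambda p)$$

shows that $\eta_{k+1}\ge|p|$.

If $|p|\ge cG$, it follows that $\eta_{k+1}\ge cG$. If $|p|<cG$, then $\|d_{k+1}\|\le(a+2)G/c$. In both cases $c\le(2a+4)\eta_{k+1}/G$. By (2.4), $\|y_k\|\le Lc\|s_k\|$. Therefore

$$\eta_k=p+c\|y_k\|\le\eta_{k+1}+L(2a+4)^2\|s_k\|\eta_{k+1}^2/G^2 .$$

If $\eta_{k+1}<\eta_k$, then $\|s_k\|\eta_{k+1}\le\Delta_k$ and (2.5) follows. Otherwise (2.5) is trivial. □

**Theorem 2.4.** *Let Assumption 2.1 hold. For the method (2.1) with $b=0$, $a\ge1/2$ and the Armijo line search, $f(x_k)\to\min f$ and $g_k\to0$.*

*Proof.* Suppose that $\inf_k\|g_k\|>0$. Since $\sum\Delta_k<\infty$, the product of the factors in (2.5) converges, so $\inf_k\eta_k>0$. This contradicts (2.4). Hence $\liminf\|g_k\|=0$, and some cluster point is a minimizer. As $f(x_k)$ decreases, every cluster point is a minimizer, and both claims follow. □

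*Remark 2.5.* The truncated method of [4] replaces $\beta_k^{\rm HS}$ by its positive part. It also restarts along $-g_k$ when $|g_k^Ty_{k-1}|<c\|g_k\|^2$, a test introduced to avoid a zero denominator. Under Assumption 2.1, this method converges with the Armijo line search. Indeed, $y_k\to0$ by (2.4). If $\inf\|g_k\|>0$, every late iteration is a restart, so $\eta_k=\|g_k\|$, contrary to (2.4). Theorem 3.4 shows that taking the positive part alone would not suffice.

## 3. Counterexamples

We work in the plane, with $x=(z,t)$, $e=(1,0)$ and $S=[-1,1]^2$. On $S$, the function $f$ will be a very small perturbation of $-t$. A convex term supported in $|z|\ge1$ will force backtracking. The perturbation will turn the directions toward the horizontal so quickly that the total descent is finite.

We begin with the interpolation. Fix a convex $C^\infty$ function $\chi$ with $\chi(r)=0$ for $r\le-1$ and $\chi(r)=r$ for $r\ge1$. We use the standard regularized maximum

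$$F\vee G=G+\chi(F-G).$$

It lies between $\max\{F,G\}$ and $\max\{F,G\}+1$, and it equals $\max\{F,G\}$ where $|F-G|\ge1$. Since $0\le\chi'\le1$ and

$$\nabla^2(F\vee G)\succeq\chi'\,\nabla^2F+(1-\chi')\,\nabla^2G, \tag{3.1}$$

it preserves convexity, and it preserves positive definiteness of the Hessians at a point.

**Lemma 3.1.** *Let $B\supset S$ be a closed disc centered at the origin. There is a function $\Gamma(i,K)\ge1$, depending only on $B$, with the following property. For $i\ge1$, let $X_i\subset S$ be finite and nonempty, let $\Lambda_i$ be affine, and let $p_i$ be a quadratic with positive definite Hessian. Suppose that*

$$|p_i|\le1,\ \ |\Lambda_i|\le K_i\ \text{ on }S,\qquad \Lambda_i\le-4\ \text{ on }X_i,\qquad \Lambda_i\ge4\ \text{ on }X_j\ \ (j>i).$$

*Let $\lambda_0=1$ and $0<\lambda_i\le\lambda_{i-1}/\Gamma(i,K_i)$. Then there is a convex $\psi\in C^\infty(\mathbb R^2)$ with $|\psi|\le1$ on $B$ and*

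$$\psi=\sum_{j<i}\lambda_j\Lambda_j+\lambda_ip_i\qquad\text{near }X_i . \tag{3.2}$$

*If the sets $X_i$ converge to a point $\bar x$, then $\psi$ can be chosen with $\nabla^2\psi\succ0$ outside $\bar x$.*

*Proof.* If the sets do not converge to a point, take $\bar x=0$. Let $r_i\le3$ be the supremum of $\|x-\bar x\|$ over $\bigcup_{j\ge i}X_j$. Put

$$h_i(x)=N_i\,\chi\big(i(\|x-\bar x\|^2-r_i^2)-2\big),\qquad N_i=3+\max_{iB}(|p_i|+|\Lambda_i|).$$

This function is convex and vanishes near $X_j$ for $j\ge i$.

Let $\|\cdot\|_i$ be the $C^i$ norm on the disc $iB$. The norms of $p_i$, $\Lambda_i$ and $h_i$ are bounded in terms of $B$, $i$ and $K_i$. By the chain rule, there is $\Gamma(i,K_i)\ge1$ such that

$$\|w\|_i\le1\quad\Longrightarrow\quad\|(p_i+h_i)\vee(\Lambda_i+w)\|_i\le\Gamma(i,K_i).$$

For each $N$, start from $\psi_{N+1}=0$ and solve

$$\psi_i=(p_i+h_i)\vee\Big(\Lambda_i+\frac{\lambda_{i+1}}{\lambda_i}\psi_{i+1}\Big) \tag{3.3}$$

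downwards. By induction, every $\psi_i$ is convex and $\|\psi_i\|_i\le\Gamma(i,K_i)$. For $l\ge i$, the function $\psi_i$ arises from $\psi_l$ by finitely many fixed smooth operations, so $\|\psi_i\|_l$ is bounded uniformly in $N$. The Arzelà–Ascoli theorem and a diagonal argument give convex $C^\infty$ functions $\psi_i$, $i\ge1$, that satisfy (3.3) and the same bounds. Put $\psi=\lambda_1\psi_1$, so that $|\psi|\le1$ on $B$.

The last term in (3.3) has absolute value at most $1$ on $iB$. Hence the first argument is selected near $X_i$, and the second is selected near $X_j$ for $j>i$. This proves (3.2).

Finally, let $r_i\to0$ and $x\ne\bar x$. For large $i$ we have $x\in iB$ and $h_i(x)\ge N_i$, so $\psi_i=p_i+h_i$ near $x$. Thus $\nabla^2\psi_i(x)\succ0$, and (3.1) passes this property down to $\psi_1$. □

We now describe the sequences to be interpolated. The method is either (2.1) or L-BFGS.

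*Scaling.* Let $A\ge1$. We let the first trial step at iteration $k$ be $\bar\alpha_k$, defined as follows. For (2.1), $\bar\alpha_k=A$ for all $k$. For L-BFGS, $\bar\alpha_0=A$ and $\bar\alpha_k=\bar\alpha$ for $k\ge1$. This loses no generality, because the original method applied to $(A/\bar\alpha)f$ generates the same iterates. We call $\bar\alpha_k\rho^j$, $j\ge0$, a *grid step*.

*The first steps.* Given $T\ge3$ and $\phi\in(\rho,1)$, prescribe

$$g_0=-(T,1),\qquad g_1=(-T,T^2),\qquad g_2=(0,-1),\qquad\alpha_0=\bar\alpha_0,\qquad\alpha_1=\bar\alpha_1 .$$

When $g_{k+1}^Td_k=0$, each of our methods returns a descent direction orthogonal to $y_k$. This applies for $k=0$ and then for $k=1$. It gives $s_0=A(T,1)$ and $s_1=Ze$ with $Z>0$, and $d_2$ is a positive multiple of $(T+1/T,1)$.

Both $Z$ and $\bar\alpha_2d_2$ are proportional to $A$. So for large $A$ there is a grid step $\alpha_2$ with $\rho\phi<e^Ts_2\le\phi$. Put $x_2=(1-e^Ts_2/\phi,\,0)$, $x_1=x_2-s_1$ and $x_0=x_1-s_0$. Fix a disc $B$ as in Lemma 3.1 that contains $x_0$ and $x_1$.

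*The later steps.* For $k\ge2$, we will have $e^Td_k\ne0$, and we write

$$\sigma_k=\operatorname{sign}(e^Td_k),\quad D_k=1-\sigma_kz_k,\quad \ell_k=|e^Ts_k|,\quad \phi_k=\frac{\ell_k}{D_k},\quad\tau_k=\frac{-g_k^Td_k}{|e^Td_k|}. \tag{3.4}$$

Thus $D_k$ is the distance to the side of $S$ that lies ahead, and the step covers the fraction $\phi_k$ of it. The number $\tau_k$ is the slope of the step, and $\Delta_k=\tau_k\ell_k$. Initially $\sigma_2=1$, $\rho<D_2\le1$, $\phi_2=\phi$ and $\tau_2<1/T$.

We choose $v_k\in\mathbb R$ and $\varepsilon_k>0$, and prescribe the next gradient by

$$y_k=\varepsilon_kn_k,\qquad n_k=-v_kg_k+(1-v_k)\sigma_k\tau_ke . \tag{3.5}$$

Then $n_k^Ts_k=\Delta_k$, so

$$s_k^Ty_k=\varepsilon_k\Delta_k>0,\qquad g_{k+1}^Ts_k=-(1-\varepsilon_k)\Delta_k . \tag{3.6}$$

The method determines a descent direction $d_{k+1}$, and we choose a grid step $\alpha_{k+1}$.

*Stages.* The indices $k\ge2$ are divided into consecutive stages $i=1,2,\dots$. Each stage is either *single*, $\{k\}$, or *double*, $\{k-1,k\}$. To stage $i$ we attach a number $0<\mu_i\le\mu_{i-1}$, where $\mu_0=1$, such that

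$$\Delta_l\ge4\mu_i,\qquad|v_l|\le1/\mu_i,\qquad\|n_l\|\le1/\mu_i\qquad\text{for all $l$ in the stage.} \tag{3.7}$$

With $k$ the last index of the stage, $\lambda_i=\varepsilon_k\mu_i/10$ and $\lambda_0=1$, we require

$$\lambda_i\le\frac{\lambda_{i-1}}{\Gamma(i,36/\mu_i^2)},\qquad\varepsilon_k\le\frac{2^{-i}(1-\delta)\mu_i^3}{20}. \tag{3.8}$$

For a double stage we also require

$$\varepsilon_{k-1}\le\varepsilon_k\mu_i^4/80 . \tag{3.9}$$

A sequence built in this way is called a *run*. Condition (3.8) is only an upper bound for $\varepsilon_k$, determined by $\mu_i$ and the earlier stages. By (3.7)–(3.9),

$$\sum_{l\text{ in stages}\,\ge\, i}\|y_l\|\le\mu_i^2/10 . \tag{3.10}$$

In particular, $\|g_k-g_2\|\le1/10$ throughout the construction.

Let $\omega$ be a convex function of class $C^2$ or $C^\infty$ with $\omega=0$ on $(-\infty,0]$ and $0\le\omega'\le1$. For $j>k\ge2$, put

$$C_{kj}=v_k\sum_{l=k}^{j-1}\Delta_l+(1-v_k)\sigma_k\tau_k(z_j-z_k).$$

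**Lemma 3.2.** *Given $T$ and $\phi$, the following holds for all sufficiently large $A$. Suppose that an infinite run satisfies these conditions:*

*(a) $\rho<\phi_k<1$ for all $k\ge2$, and $\sum_{k\ge2}\Delta_k\le1/2$;*

*(b) $\omega\big((\phi_k/\rho-1)D_k\big)\ge\Delta_k/\rho$ for all $k\ge2$;*

*(c) if $k$ is the last index of a stage, then $C_{kj}\ge\Delta_k/2$ for all $j>k$;*

*(d) $n_k^Ts_{k-1}\ge0$ for every double stage $\{k-1,k\}$.*

*Then there is a coercive convex function $f$, as smooth as $\omega$, on which the method with the Armijo line search generates this run. In particular, $\inf\|g_k\|>0$. If $\sigma_k=1$ for all $k\ge2$, then $x_k$ converges to a point $\bar x$, and $\nabla^2f\succ0$ outside $\bar x$.*

*Proof.* We proceed in four steps.

*Step 1. Location of the iterates.* By (a), $|z_k|<1$ for $k\ge2$. For $j>k\ge2$,

$$-g_k^T(x_j-x_k)=\sum_{l=k}^{j-1}\Delta_l+\sum_{l=k}^{j-1}y_l^T(x_j-x_{l+1}). \tag{3.11}$$

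For $k=2$ the left side is $t_j$. Hence $t^*=\max_{2\le l\le j}|t_l|$ satisfies $t^*\le1/2+(2+2t^*)/10$, and so $x_j\in S$. The diameter of $S$ is less than $3$. If $k$ is the last index of stage $i$, then (c), (3.7), (3.10) and (3.11) give

$$n_k^T(x_j-x_k)\ge C_{kj}-3|v_k|\mu_i^2/10\ge\mu_i\qquad(j>k). \tag{3.12}$$

If all $\sigma_k=1$, then $\sum\ell_k\le1$. Also $0.9\,|t_{k+1}-t_k|\le\Delta_k+0.1\,\ell_k$, so in this case $x_k$ converges.

*Step 2. Interpolation for $k\ge2$.* Let stage $i$ have first index $k'$ and last index $k$. Put $X_i=\{x_{k'},x_k\}$ and

$$\Lambda_i(x)=\lambda_i^{-1}(g_{k+1}-g_{k'})^T(x-x_k)-5 .$$

The contribution of $y_k$ to $\Lambda_i$ is $10\,n_k^T(x-x_k)/\mu_i$. In a double stage, the contribution of $y_{k-1}$ has absolute value at most $1$ on $S$, by (3.9). Thus (3.12) and (d) give the hypotheses on $\Lambda_i$ in Lemma 3.1, with $K_i=36/\mu_i^2$.

For a single stage, let $p_i(x)=\|x-x_k\|^2/8$. For a double stage, write $s=s_{k-1}$ and $n=n_{k-1}$, and let

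$$p_i(x)=\frac{\varepsilon_{k-1}}{2\lambda_i}(x-x_{k-1})^TM(x-x_{k-1}),\qquad M=I-\frac{ss^T}{s^Ts}+\frac{nn^T}{n^Ts}.$$

Here $M\succ0$, $Ms=n$ and $\|M\|\le2/\mu_i^3$. So $|p_i|\le1$ on $S$ by (3.9), and $\lambda_i\nabla p_i(x_k)=y_{k-1}$.

Lemma 3.1 now provides $\psi$. By (3.2), the convex function $\Phi(x)=-t+\psi(x)$ satisfies $\nabla\Phi(x_k)=g_k$ for all $k\ge2$.

*Step 3. The function.* Let $\delta'=(1+\delta)/2$. Choose $\nu>0$ with $\nu(\operatorname{diam}B)^2\le1$, and define

$$\begin{aligned}F_0(x)&=\delta'(\Delta_0+\Delta_1)+g_0^T(x-x_0)+\nu\|x-x_0\|^2,\\ F_1(x)&=\delta'\Delta_1+g_1^T(x-x_1)+\nu\|x-x_1\|^2,\\ F_2(x)&=\Phi(x)+\omega(z-1)+\omega(-z-1),\\ f&=F_0\vee(F_1\vee F_2).\end{aligned}$$

The function $f$ is convex, and it is coercive because $f\ge F_0$. By (3.1), its Hessian is positive definite wherever that of $\psi$ is.

We have $\Delta_0=A(T^2+1)$, $\Delta_1=TZ=-g_0^Ts_1$ and $g_1^Ts_0=0$. Up to terms bounded independently of $A$, the three functions take the following values.

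| | $F_0$ | $F_1$ | $F_2$ |
|---|---|---|---|
| at $x_0$ | $\delta'(\Delta_0+\Delta_1)$ | $\delta'\Delta_1$ | $\le A+AT+Z\le(\Delta_0+\Delta_1)/2$ |
| at $x_1$ | $\delta'\Delta_1-(1-\delta')\Delta_0$ | $\delta'\Delta_1$ | $\le Z\le\Delta_1/2$ |
| on $S$ | $-(1-\delta')(\Delta_0+\Delta_1)$ | $-(1-\delta')\Delta_1$ | $0$ |

Both $\Delta_0$ and $\Delta_1$ are proportional to $A$, and $1/2<\delta'<1$. Hence, for large $A$, we have $f=F_0$ near $x_0$, $f=F_1$ near $x_1$, and $f=F_2$ near $S$. The required size of $A$ does not depend on the later steps of the run. It follows that $\nabla f(x_k)=g_k$ for all $k\ge0$.

*Step 4. The line search.* We have $f(x_0)-f(x_1)=\delta'\Delta_0$, and $f(x_1)-f(x_2)\ge\delta'\Delta_1-1\ge\delta\Delta_1$ for large $A$. So the first trial step is accepted for $k=0,1$.

For $k\ge2$, convexity and (3.6) give

$$f(x_{k+1})\le f(x_k)-(1-\varepsilon_k)\Delta_k\le f(x_k)-\delta\Delta_k .$$

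Thus $\alpha_k$ satisfies (1.3). On the other hand, $f\ge F_2$, the convexity of $\Phi$ and (b) give

$$f(x_k+s_k/\rho)\ge f(x_k)-\Delta_k/\rho+\omega(\ell_k/\rho-D_k)\ge f(x_k).$$

So $\alpha_k/\rho$ violates (1.3), and by convexity every larger step does too. Therefore $\alpha_k$ is the Armijo step. □

From now on, $A$ is fixed as in Lemma 3.2 once $\phi$ and $T$ have been chosen. The inequality in (c) holds in each of the following two cases:

$$v_k\ge1\quad\text{and}\quad v_k(1-\phi_k)\le1/2; \tag{3.13}$$

$$v_k\le0,\quad\text{and}\quad\sigma_l=1,\ \ \tau_l\le\tau_k\ \text{ for all }l\ge k. \tag{3.14}$$

In the first case, $C_{kj}\ge v_k\Delta_k-(v_k-1)\tau_kD_k\ge\tau_kD_k/2$. In the second, $C_{kj}=\sum_{l=k}^{j-1}\big(\tau_k+|v_k|(\tau_k-\tau_l)\big)\ell_l\ge\Delta_k$.

We control the step fractions by the following observation.

**(L)** Let $\rho<\phi'\le\phi''<1$. Suppose that, with $\sigma_{k+1}$ fixed, $|e^Td_{k+1}|$ can be given every value in $[w_1,w_2]$, where $w_2/w_1\ge\phi'/(\rho\phi'')$ and $\bar\alpha_{k+1}w_1\ge2$. Then we can arrange $\phi_{k+1}\in[\phi',\phi'']$.

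Indeed, the interval $[\phi'D_{k+1}/w_2,\ \phi''D_{k+1}/w_1]$ lies in $(0,\bar\alpha_{k+1}]$, and the ratio of its endpoints is at least $1/\rho$. It therefore contains a grid step.

For the family (2.1), one step is described by the functions

$$P(v)=1-(1+b)v+av^2,\qquad Q(v)=av^2-v,\qquad R(v)=P(v)/|Q(v)| .$$

By (2.2), $P$ is positive.

**Lemma 3.3.** *Let $E\subset\mathbb R$ be closed and contain no zero of $Q$. Let $\rho<\phi'\le\phi''<1$, $q>\phi'/(\rho\phi'')$ and $0<\xi<1$. There is $\tau^*>0$, independent of $T$ and $A$, with the following property. Suppose that a run of (2.1) has been built up to $\alpha_k$, with $\phi_2,\dots,\phi_k<1$ and $\tau_k\le\tau^*$. Let $J\subset E$ be a compact interval with $\max_J|Q|\ge q\min_J|Q|$. Then the run can be continued by a single stage $\{k\}$ with $v_k\in J$ and*

$$\phi_{k+1}\in[\phi',\phi''],\qquad\sigma_{k+1}=\sigma_k\operatorname{sign}Q(v_k),\qquad\Big|\frac{\tau_{k+1}}{R(v_k)\tau_k}-1\Big|\le\xi . \tag{3.15}$$

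*The same holds for L-BFGS with $m=1$, taking $(a,b)=(2,1)$.*

*Proof.* Choose $\mu_i$ so that (3.7) holds for every $v=v_k\in J$. Then fix $\varepsilon_k$ satisfying (3.8) and $\varepsilon_k\le\tau_k/(1+\max_J|v|)$. By (2.1) and (3.6),

$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^Tn_k+a(1-\varepsilon_k)\|n_k\|^2}{\Delta_k}\,s_k-b(1-\varepsilon_k)n_k .$$

Here $g_{k+1}=g_k+O(\tau_k)$, $n_k=-vg_k+O((1+|v|)\tau_k)$ and $e^Ts_k/\Delta_k=\sigma_k/\tau_k$. It follows that

$$\sigma_k\tau_k\,e^Td_{k+1}=\|g_k\|^2Q(v)\big(1+O(\tau_k)\big),\qquad-g_{k+1}^Td_{k+1}=\|g_k\|^2P(v)\big(1+O(\tau_k)\big). \tag{3.16}$$

The constants depend only on $a$, $b$ and $E$. To see this when $a>0$, note that the absolute errors are $O((1+v^2)\tau_k)$, while $P$ and $|Q|$ are bounded below on $E$ by a positive multiple of $1+v^2$. For TTHS, the first error is $O((1+|v|)\tau_k)$ and $|Q|=|v|$, while the second quantity equals $\|g_{k+1}\|^2$.

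For small $\tau^*$, (3.16) gives the last two claims in (3.15) for every $v\in J$. It also shows that the continuous function $v\mapsto|e^Td_{k+1}|$ satisfies the hypotheses of (L), since $\bar\alpha_{k+1}=A\ge1$. This gives the first claim.

For L-BFGS with $m=1$, the direction is multiplied by $\gamma_k=\Delta_k/(\varepsilon_k\|n_k\|^2)$. This changes neither $\sigma_{k+1}$ nor $\tau_{k+1}$. Fix $v\in J$. Then $|e^Td_{k+1}|$ is continuous in $\varepsilon_k$ and tends to infinity as $\varepsilon_k\to0$. So (L) applies with $\varepsilon_k$ as small as required. □

In the next two theorems, we take $\phi=\max\{3/4,(1+\rho)/2\}$ and

$$\omega(r)=\int_0^r\exp(-1/s)\,ds\quad(r>0),\qquad\bar\tau_k=\min\Big\{2^{-k-1},\ \rho\,\omega\big((\phi-\rho)(1-\phi)^{k-2}\big)\Big\}. \tag{3.17}$$

The sequence $\bar\tau_k$ is positive and decreasing. We will arrange that

$$\sigma_k=1,\qquad\phi_k=\phi,\qquad\tau_{k+1}\le\tau_k\le\bar\tau_k\qquad(k\ge2). \tag{3.18}$$

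Then $\rho(1-\phi)^{k-2}<D_k\le1$ and $\Delta_k\le\tau_k$, so (a) and (b) hold.

**Theorem 3.4.** *Let $\bar\alpha>0$ and $\rho,\delta\in(0,1)$. There are a coercive function $f\in C^\infty(\mathbb R^2)$ and points $x_0,\bar x$ with the following properties.*

*(i) $\nabla^2f(x)\succ0$ for all $x\ne\bar x$. In particular, $f$ is strictly convex.*

*(ii) The TTHS method with the Armijo line search, started at $x_0$, has $s_k^Ty_k>0$ for all $k$, and $x_k\to\bar x$.*

*(iii) $\nabla f(\bar x)\ne0$.*

*Moreover, $\beta_k^{\rm HS}>0$ for all $k\ge1$.*

*Proof.* Here $P=1$ and $Q(v)=-v$. Apply Lemma 3.3 with $E=(-\infty,-2]$, $\phi'=\phi''=\phi$, $q=2/\rho$ and $\xi=1/2$. Choose $T$ so that $\tau_2\le\min\{\tau^*,\bar\tau_2\}$.

At index $k$, use $J=[-2N/\rho,-N]$ with $N=2/\bar\tau_{k+1}$. Then $\sigma_{k+1}=1$ and $\tau_{k+1}\le\bar\tau_{k+1}\tau_k$. So (3.18) holds, and (c) follows from (3.14). There are no double stages. Lemma 3.2 gives (i)–(iii).

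Direct computation gives $g_1^Ty_0>0$ and $g_2^Ty_1>0$. For $k\ge2$,

$$g_{k+1}^Tn_k\ge g_k^Tn_k\ge|v_k|\|g_k\|^2-(1+|v_k|)\tau_k\|g_k\|>0 .$$

Hence all the HS parameters are positive. □

For L-BFGS we use double stages. The first pair of a stage has very small curvature and turns the direction slightly. While that pair is in memory, it makes the following direction almost orthogonal to the gradient difference of the second pair.

**Theorem 3.5.** *Let $m\ge2$, $\bar\alpha>0$ and $\rho,\delta\in(0,1)$. There are a coercive function $f\in C^\infty(\mathbb R^2)$ and points $x_0,\bar x$ for which (i)–(iii) of Theorem 3.4 hold with the L-BFGS method (1.5) in place of the TTHS method.*

*Proof.* Choose $T$ so that $\tau_2\le\bar\tau_{m+2}$. We build a run satisfying (3.18).

*Step 1. A formula for the direction.* Suppose that $\sigma_k=1$. We always take $v_k=1/(1-u_k)$ with $0<u_k\le1/2$. Then $1<v_k\le2$, so (3.13) holds when $\phi_k=\phi$, and

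$$n_k=-v_k(g_k+u_k\tau_ke).$$

The vectors $e$ and $n_k$ form a basis. Define $w_k$ by $e^Tw_k=1$ and $n_k^Tw_k=0$. Then $-g_{k+1}^Tw_k=-g_k^Tw_k=u_k\tau_k$. Since $V_kn_k=0$, we have

$$V_k=r_kw_k^T,\qquad r_k=V_ke=v_k(e+g_k/\tau_k)\ne0 .$$

Let $\widetilde H_k\succ0$ be the matrix to which the last update in (1.5) is applied. Put $\kappa_k=r_k^T\widetilde H_kr_k>0$. Then

$$H_{k+1}=\kappa_kw_kw_k^T+\frac{s_ks_k^T}{\varepsilon_k\Delta_k},\qquad d_{k+1}=\kappa_ku_k\tau_k\,w_k+\frac{1-\varepsilon_k}{\varepsilon_k}\,s_k . \tag{3.19}$$

Thus $\sigma_{k+1}=1$. With $\pi_k=\kappa_ku_k\tau_k/e^Td_{k+1}\in(0,1)$, we obtain

$$\tau_{k+1}=\big(\pi_ku_k+(1-\pi_k)(1-\varepsilon_k)\big)\tau_k,\qquad u_k\tau_k<\tau_{k+1}<\tau_k . \tag{3.20}$$

Here we used $\varepsilon_k\le1/40$, which follows from (3.8) and (3.9).

For fixed $u_k$, the number $e^Td_{k+1}$ is continuous in $\varepsilon_k$ and tends to infinity as $\varepsilon_k\to0$. By (L), there are arbitrarily small values of $\varepsilon_k$ for which a grid step gives $\phi_{k+1}=\phi$. Call these values *suitable*.

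For $k=2,\dots,m$, use single stages with $u_k=1/2$ and suitable $\varepsilon_k$ satisfying (3.8). All further stages are double stages $\{k,k+1\}$, with $k=m+1,m+3,\dots$. We assume inductively that $\tau_k\le\bar\tau_{k+1}$, which holds for $k=m+1$.

*Step 2. The first half of a double stage.* Take $u_k=1/2$. The matrix $U=V_{k-m+1}\cdots V_{k-1}$ involves only indices at least $2$, and

$$Ur_k=r_{k-m+1}\prod_{j=k-m+1}^{k-1}w_j^Tr_{j+1},\qquad w_j^Tr_{j+1}=v_{j+1}\Big(1-\frac{u_j\tau_j}{\tau_{j+1}}\Big)>0 .$$

So $Ur_k$ is nonzero, and it does not depend on $\varepsilon_k$. We also have $\widetilde H_k\succeq\gamma_kU^TU$, with $\gamma_k=\Delta_k/(\varepsilon_k\|n_k\|^2)$. Hence $\varepsilon_k\kappa_k$ is bounded away from zero as $\varepsilon_k\to0$. By (3.19), $\pi_k\ge c$ for some $c>0$ independent of $\varepsilon_k$.

For any choice of $u_{k+1}$, (3.20) now gives

$$|r_{k+1}^Ts_k|=v_{k+1}\ell_k\,\frac{(1-\varepsilon_k)\tau_k-\tau_{k+1}}{\tau_{k+1}}\ge\frac{c\,\ell_k}{4}.$$

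Since $m\ge2$, we have $\widetilde H_{k+1}\succeq s_ks_k^T/(\varepsilon_k\Delta_k)$. Therefore

$$\kappa_{k+1}\ge\frac{c^2\ell_k^2}{16\,\varepsilon_k\Delta_k}. \tag{3.21}$$

*Step 3. The choice of parameters.* Put $u^*=\bar\tau_{k+3}/2$ and $J=[\rho u^*/8,\,u^*]$. For every small suitable $\varepsilon_k$, we have $\tau_{k+1}\ge\tau_k/2$ and $\ell_{k+1}=(1-\phi)\ell_k$. Also $|v_l|\le2$ and $\|n_l\|\le3$ for $l=k,k+1$. We can therefore fix $\mu_i$ before choosing $\varepsilon_k$ and $u_{k+1}$. Next, fix $\varepsilon_{k+1}$ so that (3.8) holds for this stage.

Now let $\varepsilon_k\to0$ through suitable values. By (3.19) and (3.21), $\pi_{k+1}\to1$ and $e^Td_{k+2}\to\infty$, uniformly for $u_{k+1}\in J$. Fix a suitable $\varepsilon_k$ so small that (3.9) holds for this stage and, throughout $J$,

$$\pi_{k+1}\ge1-u^*,\qquad\bar\alpha\,e^Td_{k+2}\ge2 .$$

By (3.20), $\tau_{k+2}\le2u^*\tau_{k+1}\le\bar\tau_{k+3}$ for every $u_{k+1}\in J$.

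It remains to choose $u=u_{k+1}$. The matrix $\widetilde H_{k+1}$ depends on $u$ only through $\gamma_{k+1}$. Hence

$$\kappa_{k+1}=\frac{A_1}{\|g_{k+1}+u\tau_{k+1}e\|^2}+\frac{A_2}{(1-u)^2},$$

where $A_1,A_2\ge0$ do not depend on $u$. The norm in this formula lies in $[0.8,1.2]$, so $\kappa_{k+1}$ varies on $J$ by a factor of at most $4$. Moreover, $\pi_{k+1}\in[1/2,1]$. Thus the values of

$$e^Td_{k+2}=\kappa_{k+1}u\,\tau_{k+1}/\pi_{k+1}$$

at the endpoints of $J$ have ratio at least $1/\rho$. By (L), some $u\in J$ gives $\phi_{k+2}=\phi$. This completes the induction.

The run satisfies (3.18) and (3.13), and hence (a)–(c). Condition (d) holds because

$$n_{k+1}^Ts_k=v_{k+1}\ell_k\big((1-\varepsilon_k)\tau_k-u_{k+1}\tau_{k+1}\big)>0 .$$

The theorem follows from Lemma 3.2. □

We now treat the remaining members of the family. In the first part of the next theorem, the iterates move back and forth across $S$.

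**Theorem 3.6.** *Let $(a,b)$ satisfy (2.2), and let $\bar\alpha>0$ and $\delta\in(0,1)$. Consider the method (2.1) with the Armijo line search.*

*(i) If $b>0$ or $2a<1+b$, then for every $\rho\in(0,1)$ there are a coercive convex $f\in C^\infty(\mathbb R^2)$ and a starting point such that $\inf\|g_k\|>0$. The same holds for L-BFGS with $m=1$.*

*(ii) If $b<0$, then for every sufficiently small $\rho$ there are a coercive strictly convex $f\in C^2(\mathbb R^2)$ and a starting point such that $x_k$ converges to a nonstationary point.*

*In all cases $s_k^Ty_k>0$ for all $k$.*

*Proof.* We build runs of single stages by Lemma 3.3, and verify (a)–(c) of Lemma 3.2. In the first two cases, $\omega$ is given by (3.17).

*Case 1: $b>0$.* Here $a>b$ by (2.2). For $v>\max\{1,1/b\}$, we have $Q(v)>0$ and $P(v)-Q(v)=1-bv<0$, so $R(v)<1$. Choose a compact interval $J^+$ in this range on which $Q$ varies by a factor of at least $q=2/\rho$.

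As $v\uparrow1/a$, we have $Q(v)\uparrow0$ and $R(v)\to\infty$. Choose a compact interval $J^-\subset[1/(2a),1/a)$ on which $R\ge9(a+1)$ and $|Q|$ varies by a factor of at least $q$.

Let $E=J^+\cup J^-$. Choose $\phi=\phi'=\phi''\in(\rho,1)$ with $(1-\phi)\max J^+\le1/2$; then $\phi>1/2$. Choose $\xi\le1/9$ and an integer $N$ such that

$$r=(1+\xi)\max_{J^+}R<1,\qquad r^N(1+\xi)\max_{J^-}R\le1/2 .$$

Repeat a cycle of $N$ stages with $J^+$, followed by one stage with $J^-$. The last stage reverses the horizontal direction, and after it $D_{k+1}=2-(1-\phi)D_k\ge1$. Each cycle at least halves the slope. Hence

$$\tau_k\le\tau_2,\qquad\sum_{k\ge2}\Delta_k\le4(N+1)\tau_2,\qquad D_k\ge\rho(1-\phi)^N .$$

For large $T$, Lemma 3.3 applies at every stage, and (a) and (b) hold.

For $v_k\in J^+$, condition (c) follows from (3.13). For $v_k\in J^-$, we have $C_{k,k+1}=\Delta_k$ and $\Delta_{k+1}\ge\tau_{k+1}/2\ge4(a+1)\tau_k$. Since $v_k\ge1/(2a)$ and $|1-v_k|\le1+1/a$, for $j\ge k+2$ we get

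$$C_{kj}\ge\Delta_k+v_k\Delta_{k+1}-2|1-v_k|\tau_k\ge\Delta_k .$$

This proves (c). By the last statement of Lemma 3.3, the argument also covers L-BFGS with $m=1$.

*Case 2: $2a<1+b$.* By (2.2), $a<1$. Hence $Q(1)<0$ and $R(1)=(a-b)/(1-a)<1$. Choose $E=J=[1,1+h]$ with $0<h\le\rho^2/4$, and choose $\xi$, so that $Q<0$ on $J$ and $(1+\xi)\max_JR<1$.

The number $q=\max_J|Q|/\min_J|Q|$ exceeds $1$. Take $\phi=\phi'$ close to $\rho$ and $\phi''$ close to $1$, so that $q>\phi'/(\rho\phi'')$. Every stage reverses the horizontal direction, so $D_k>\rho$ and $\ell_k>\rho^2$. The slopes decrease geometrically, so (a) and (b) hold for large $T$. Finally, $C_{kj}\ge\Delta_k-2h\tau_k\ge\Delta_k/2$.

*Case 3: $b<0$.* By Theorem 3.4 we may assume that $a>0$. Let $\rho<1/2$, $\phi=\phi'=\phi''=2\rho$ and $q=2/\rho$. Put

$$E=J=\big[-K/\sqrt\rho,\ -2/|b|\big],\qquad K=\sqrt{2Q(-2/|b|)/a}.$$

On $J$, the function $Q$ is positive and varies by a factor of at least $q$. Moreover,

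$$R(v)=1-\frac{|b||v|-1}{av^2+|v|}\le1-\frac{|b|}{2(aK/\sqrt\rho+1)} .$$

For all sufficiently small $\rho$, the right side is less than $(1-2\rho)^3$. Choose $\xi$ with $(1+\xi)\max_JR\le(1-2\rho)^3$. Then $\sigma_k=1$, $D_{k+1}=(1-2\rho)D_k$, the slopes decrease, and $\Delta_k\le\tau_k\le\tau_2D_k^3/\rho^3$.

Let $\omega(r)=r-\arctan r$ for $r>0$. This function is $C^2$, and $\omega(r)\ge r^3/6$ on $[0,1]$. So (a) and (b) hold for large $T$, and (c) follows from (3.14). □

Theorems 2.4 and 3.6 together give the classification.

**Theorem 3.7.** *Let $(a,b)$ satisfy (2.2). The following statements are equivalent.*

*(i) For all $f$ and $x_0$ satisfying Assumption 2.1, and all Armijo parameters, the method (2.1) either stops at a minimizer or satisfies $\liminf\|g_k\|=0$.*

*(ii) $b=0$ and $a\ge1/2$.*

*Proof.* Theorem 2.4 shows that (ii) implies (i). If (ii) fails, then $b>0$, or $b<0$, or $b=0$ and $2a<1$. Each case is covered by Theorem 3.6, and a coercive convex $C^2$ function satisfies Assumption 2.1. □

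*Remark 3.8.* The failures extend to every dimension $n>2$: add a positive definite quadratic in the other variables, and start these variables at its minimizer. The functions depend on the method and on the Armijo parameters. The results concern exact arithmetic and particular starting points.

By (3.6), the late steps violate every Wolfe curvature condition, so the examples do not apply to Wolfe line searches. They also do not cover cautious updates as in [7], L-BFGS without scaling, or full memory BFGS. For $b<0$ and $2a\ge1+b$, apart from the TTHS method, we have proved failure only for small $\rho$.
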